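\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Ham}{\mathcal{H}}
\newcommand{\opt}[1]{\hat{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator*{\Lim}{Lim}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof of Belyakov's Necessary Conditions for Infinite Horizon Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Belyakov's necessary conditions for overtaking and weakly overtaking optimality are proved by one short argument. It is assumed that the gradients of the finite horizon payoffs are bounded, that small displacements of the optimal state are admissible, and that the payoff obeys a one-sided first order estimate uniformly in the direction of displacement. The horizon is eliminated first, which leaves a single inequality for a homogeneous Lipschitz function. The conditions are obtained at almost all times, and at all times for continuous data and a one-sidedly continuous control. The original proof also relies on uniformity in the direction and on regularity at the given time. Examples show that the statement fails without either.
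\end{abstract}

\section{Introduction}\label{sec:intro}

Models of economic growth lead to control problems that have no final time and whose total payoff may diverge. Pontryagin's maximum principle \cite{Pontryagin} remains valid for them \cite{Halkin}, but it supplies no boundary condition for the \emph{adjoint variable} $\psi$. The natural candidate
\begin{equation}\label{eq:tc}
  \lim_{t\to\infty}\psi(t)=0
\end{equation}
is not necessary in general \cite{Halkin}. Under suitable growth assumptions, Aseev and Kryazhimskiy \cite{AK} and Aseev and Veliov \cite{AVneedle,AVsurvey} replace it by the Cauchy-type formula
\begin{equation}\label{eq:Cauchy}
  \psi(\tau)=\lim_{T\to\infty}\opt{J}_x(\tau,T),
\end{equation}
where $\opt{J}_x(\tau,T)$ is the gradient, with respect to the state at time $\tau$, of the payoff that the optimal control collects on $[\tau,T]$.

Belyakov \cite[Proposition 3.1]{Belyakov} found conditions that apply when this gradient is bounded but has no limit. He inserts $\opt{J}_x(\tau,T)$ into the \emph{Hamiltonian} and takes the lower or upper limit of its increment. His proof uses a needle variation and estimates the width of the needle and the horizon together, through a chain of dependent thresholds that ends in a contradiction. It is written out for weakly overtaking optimality, and the overtaking case is left as analogous. Khlopin \cite[Theorem 2]{Khlopin17}, \cite[Corollary 4.7]{Khlopin19} derives the overtaking inequality from nonsmooth optimality conditions and theorems on limits of subdifferentials. He assumes for this purpose that the gradients converge, which excludes the oscillating case.

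This note gives a shorter proof of Belyakov's proposition. We let $T\to\infty$ in the linear part of the payoff before varying the control. The whole future is then represented by one positively homogeneous Lipschitz function $\ell$ on $R^{1+n}$. A needle of width $\alpha$ shifts payoff and state by a vector $w_\alpha=\alpha d+o(\alpha)$, and optimality says that $\ell(w_\alpha)\le o(\alpha)$. Hence $\ell(d)\le0$, which is the assertion. The argument is direct and is the same for both criteria. It needs no joint estimate in $\alpha$ and $T$, no maximum principle and no subdifferential calculus.

The needle variation, which we keep from \cite{AVneedle,Belyakov}, and the treatment of the payoff as an extra coordinate go back to \cite{Pontryagin}. The future payoff is replaced by a terminal term in \cite{Aseev23,Khlopin17}; the saving here comes from doing this only for its linear part. That a one-sided first order bound on a terminal term suffices in free endpoint problems is known for finite horizons, see \cite[Section 6.3]{Mordukhovich}.

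Two points in the wording of \cite{Belyakov} have to be made precise, and in both we follow what the proof there uses. The first order estimate of the payoff (Assumption~\ref{a:lower}) must be uniform in the direction, and the conclusion at \emph{every} time, as opposed to almost every time, needs some regularity at that time. Read without these provisos the proposition is false, see Examples~\ref{ex:parabola} and~\ref{ex:null}. The other hypotheses, admissibility of small displacements and boundedness of the gradients, are unchanged.

\section{Statement of the problem}\label{sec:statement}

Given an open set $X\subset R^n$ and a nonempty set $U\subset R^m$, we study the problem
\begin{align}
  &\int_{t_0}^{\infty}g(x(t),u(t),t)\dd t\to\max_u,\label{eq:J}\\
  &\dot x(t)=f(x(t),u(t),t),\quad x(t_0)=x_0.\label{eq:dx}
\end{align}
Put $F=(g,f)$, a map with values in $R^{1+n}$. As in \cite{Belyakov}, $F$ is differentiable in $x$, and both $F$ and $\partial F/\partial x$ are locally bounded, measurable in $t$, and, for almost every $t$, continuous in $(x,u)$. A measurable control with values in $U$ and its trajectory are \emph{admissible} if the trajectory exists and lies in $X$ for all $t\ge t_0$. It is understood that $F$ and $\partial F/\partial x$ are locally integrable along admissible pairs, so that the formulas below make sense. The payoff up to time $T$ is
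\[
  J(u(\cdot),x_0,t_0,T)=\int_{t_0}^{T}g(x(t),u(t),t)\dd t ,
\]
and the same notation serves for other initial data.

\begin{defn}\label{def:opt}
An admissible control $\opt{u}(\cdot)$ is \emph{overtaking optimal} (OO) if every admissible $u(\cdot)$ satisfies
\begin{equation}\label{eq:opt}
  \Lim_{T\to\infty}\bigl(J(u(\cdot),x_0,t_0,T)-J(\opt{u}(\cdot),x_0,t_0,T)\bigr)\le0
\end{equation}
with $\Lim=\limsup$. It is \emph{weakly overtaking optimal} (WOO) if the same is true with $\Lim=\liminf$.
\end{defn}

\section{Optimality conditions}\label{sec:conditions}

Fix an admissible pair $(\opt{u}(\cdot),\opt{x}(\cdot))$. Let $K(t,\tau)$ be the state-transition matrix of the system $\dot y=\frac{\partial f}{\partial x}(\opt{x}(t),\opt{u}(t),t)\,y$, let $K^*$ be its transpose, and set
\begin{equation}\label{eq:Jx}
  \opt{J}_x(\tau,T)=\int_{\tau}^{T}K^*(t,\tau)\,\frac{\partial g}{\partial x}(\opt{x}(t),\opt{u}(t),t)\dd t .
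\end{equation}
The conditions concern the increment of the Hamiltonian $\Ham(x,u,t,\psi,\lambda)=\lambda g(x,u,t)+\langle\psi,f(x,u,t)\rangle$, namely
\[
  \Delta\Ham(u,\tau,T)=\Ham(\opt{x}(\tau),u,\tau,\opt{J}_x(\tau,T),1)-\Ham(\opt{x}(\tau),\opt{u}(\tau),\tau,\opt{J}_x(\tau,T),1).
\]
This is the scalar product of $(1,\opt{J}_x(\tau,T))$ with the vector
\begin{equation}\label{eq:d}
  d_u(\tau)=F(\opt{x}(\tau),u,\tau)-F(\opt{x}(\tau),\opt{u}(\tau),\tau).
\end{equation}

Call a displacement $z\in R^n$ \emph{admissible at} $\tau$ if the control $\opt{u}$, applied from the state $\opt{x}(\tau)+z$ at time $\tau$, generates an admissible trajectory on $[\tau,\infty)$. For such $z$ define the remainder
\[
  r_\tau(z,T)=J(\opt{u}(\cdot),\opt{x}(\tau)+z,\tau,T)-J(\opt{u}(\cdot),\opt{x}(\tau),\tau,T)-\langle\opt{J}_x(\tau,T),z\rangle .
\]

\begin{assumption}\label{a:lower}
For almost every $\tau\ge t_0$ the relation
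\begin{equation}\label{eq:lower}
  \liminf_{\alpha\downarrow0}\,\liminf_{T\to\infty}\frac{r_\tau(\alpha\zeta,T)}{\alpha}\ge0
\end{equation}
holds uniformly in unit vectors $\zeta$, over admissible displacements $\alpha\zeta$. Explicitly, for each $\eps>0$, every sufficiently small admissible $z$ satisfies
\begin{equation}\label{eq:lowereps}
  r_\tau(z,T)\ge-\eps\abs{z}\quad\text{for all large }T.
\end{equation}
How large $T$ must be may depend on $z$.
\end{assumption}

\begin{assumption}\label{a:adm}
At each $\tau\ge t_0$ all sufficiently small displacements are admissible.
\end{assumption}

\begin{rem}\label{r:uniform}
In \cite{Belyakov} the bound (\ref{eq:lower}) is called uniform, but the displayed formula does not specify uniformity in $\zeta$. The proof in \cite[Appendix A]{Belyakov} uses it by substituting a direction that varies with $\alpha$. We apply (\ref{eq:lowereps}) to the same displacements as that proof and to no others. For $n=1$ uniformity is automatic, since there are only two unit vectors.
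\end{rem}

\begin{prop}[Belyakov's conditions]\label{p:main}
Suppose that Assumptions~\ref{a:lower} and~\ref{a:adm} hold and that, for each $\tau\ge t_0$,
\begin{equation}\label{eq:bound}
  \limsup_{T\to\infty}\abs{\opt{J}_x(\tau,T)}<+\infty .
\end{equation}
Then there is a null set $N$ such that, for all $\tau\in[t_0,\infty)\setminus N$ and all $u\in U$,
\begin{align}
  \liminf_{T\to\infty}\Delta\Ham(u,\tau,T)&\le0\quad\text{if $\opt{u}$ is WOO},\label{eq:woo}\\
  \limsup_{T\to\infty}\Delta\Ham(u,\tau,T)&\le0\quad\text{if $\opt{u}$ is OO}.\label{eq:oo}
\end{align}
The same holds for $\tau\in N$ whenever $d_u$ is continuous at $\tau$ from one side (from the right if $\tau=t_0$). In particular, it holds for all $\tau$ and $u$ if $f$ and $g$ are continuous and $\opt{u}$ is one-sidedly continuous at every point.
\end{prop}
\begin{proof}This is done in Appendix~\ref{ap:main}.\end{proof}

When the limit (\ref{eq:Cauchy}) exists, both inequalities become the usual maximum condition with that $\psi$ and with $\lambda=1$.

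In the proof, bound (\ref{eq:bound}) serves only to make $\ell$ continuous. For a scalar state this gives a further conclusion.

\begin{cor}[Unbounded gradient in dimension one]\label{c:scalar}
Let $n=1$ and let Assumptions~\ref{a:lower} and~\ref{a:adm} hold. Even without (\ref{eq:bound}), statements (\ref{eq:woo}) and (\ref{eq:oo}) are true for almost every $\tau$ and all $u\in U$ such that $f(\opt{x}(\tau),u,\tau)\ne f(\opt{x}(\tau),\opt{u}(\tau),\tau)$.
\end{cor}
\begin{proof}This is done at the end of Appendix~\ref{ap:main}.\end{proof}

\section{Examples}\label{sec:examples}

The first two examples explain the form in which Proposition~\ref{p:main} is stated. They play no part in its proof.

\begin{exmp}[uniformity and boundedness are needed]\label{ex:parabola}
Let $X=R^2$, $U=[0,1]$, and consider
\[
  \int_0^\infty\bigl(u-\varphi(x,t)\bigr)\dd t\to\max_u,\qquad
  \dot x_1=u,\quad\dot x_2=2x_1u,\quad x(0)=0,
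\]
with one of the two smooth penalties
\[
  \text{(a)}\ \ \varphi=x_2^4\,e^{-t(x_2-x_1^2)^2},\qquad\qquad\text{(b)}\ \ \varphi=x_2 .
\]
In both cases $\opt{u}\equiv0$, with $\opt{x}\equiv0$, is OO and hence WOO (Appendix~\ref{ap:ex}). This control leaves every state at rest, so Assumption~\ref{a:adm} holds and $K\equiv I$. The first component of $\opt{J}_x$ vanishes and $d_u=(u,u,0)$. Thus $\Delta\Ham(u,\tau,T)=u$, and the inequalities (\ref{eq:woo}) and (\ref{eq:oo}) fail for $u=1$ at every $\tau$. The remaining hypotheses behave as follows.
\begin{enumerate}
\item[(a)] Here $\opt{J}_x\equiv0$, so (\ref{eq:bound}) holds, and $r_\tau(z,T)=-\int_\tau^T\varphi(z,t)\dd t$. If $\zeta_2=0$, then $r_\tau(\alpha\zeta,T)=0$. If $\zeta_2\ne0$, then for small $\alpha\neq0$ and all $T\ge\tau$
\[
  \abs{r_\tau(\alpha\zeta,T)}\le\int_0^\infty\varphi(\alpha\zeta,t)\dd t=\frac{\alpha^2\zeta_2^4}{(\zeta_2-\alpha\zeta_1^2)^2}=O(\alpha^2).
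\]
So (\ref{eq:lower}) holds with equality for every fixed $\zeta$. Only the uniformity in $\zeta$ is missing.
\item[(b)] Here $r_\tau\equiv0$, so Assumption~\ref{a:lower} holds, while $\opt{J}_x(\tau,T)=(0,\tau-T)$. Only (\ref{eq:bound}) is missing. In particular, Corollary~\ref{c:scalar} does not extend to $n=2$.
\end{enumerate}
\end{exmp}

\begin{exmp}[the null set is needed]\label{ex:null}
Let $X=R$, $U=[0,1]$, $t_0=0$, $f=0$ and $g=u$. The control that equals $1$ except for $\opt{u}(1)=0$ is OO. Assumptions~\ref{a:lower} and~\ref{a:adm} and bound (\ref{eq:bound}) hold, yet $\Delta\Ham(1,1,T)=1$ for all $T$.
\end{exmp}

\begin{exmp}[{\cite[Example 4.2]{Belyakov}} without discounting]\label{ex:scalar}
Let $X=R$, $U=[0,1]$, $f=u$ and $g=x$. Both assumptions hold for every admissible control, but $\opt{J}_x(\tau,T)=T-\tau$ violates (\ref{eq:bound}). Corollary~\ref{c:scalar} still applies. Since $\Delta\Ham(1,\tau,T)=(T-\tau)(1-\opt{u}(\tau))$ tends to $+\infty$ wherever $\opt{u}(\tau)<1$, a WOO control must equal $1$ almost everywhere.
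\end{exmp}

\appendix

\section{Proofs of Proposition \ref{p:main} and Corollary \ref{c:scalar}}\label{ap:main}

\begin{proof}[Proof of Proposition \ref{p:main}]
Let $\Lim$ be the limit for which (\ref{eq:opt}) holds, and put
\[
  \ell_\tau(a,z)=a+\Lim_{T\to\infty}\langle\opt{J}_x(\tau,T),z\rangle,\qquad(a,z)\in R\times R^n .
\]
This function is positively homogeneous, and it is Lipschitz by (\ref{eq:bound}). Both (\ref{eq:woo}) and (\ref{eq:oo}) say that
\begin{equation}\label{eq:goal}
  \ell_\tau(d_u(\tau))\le0 .
\end{equation}
Choose a countable dense set $U_0\subset U$. Outside a null set $N\ni t_0$, every $\tau$ is a Lebesgue point of all $d_u$ with $u\in U_0$, the estimate of Assumption~\ref{a:lower} holds at $\tau$, and $u\mapsto d_u(\tau)$ is continuous. Fix such a $\tau$. By continuity it is enough to prove (\ref{eq:goal}) for $u\in U_0$.

\medskip\noindent
\textbf{The needle.} Let $u_\alpha$ equal $u$ on $(\tau-\alpha,\tau]$ and $\opt{u}$ elsewhere. Near $(\opt{x}(\tau),\tau)$ the map $F(\cdot,u,\cdot)$ is bounded and Lipschitz in $x$. So for small $\alpha>0$ the trajectory $x_\alpha$ of $u_\alpha$ exists up to time $\tau$, and $\max_{[\tau-\alpha,\tau]}\abs{x_\alpha-\opt{x}}\to0$ as $\alpha\downarrow0$. By Assumption~\ref{a:adm}, $u_\alpha$ is admissible for small $\alpha$. At time $\tau$ its gain in payoff $a_\alpha$ and its displacement $z_\alpha=x_\alpha(\tau)-\opt{x}(\tau)$ are
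\begin{equation}\label{eq:w}
  (a_\alpha,z_\alpha)=\int_{\tau-\alpha}^{\tau}\bigl(F(x_\alpha(t),u,t)-F(\opt{x}(t),\opt{u}(t),t)\bigr)\dd t=\alpha\,d_u(\tau)+o(\alpha),
\end{equation}
because the integrand is $d_u(t)+o(1)$ uniformly in $t$, and $\tau$ is a Lebesgue point.

\medskip\noindent
\textbf{Optimality.} By the definition of $r_\tau$, for $T\ge\tau$,
\[
  J(u_\alpha(\cdot),x_0,t_0,T)-J(\opt{u}(\cdot),x_0,t_0,T)=a_\alpha+\langle\opt{J}_x(\tau,T),z_\alpha\rangle+r_\tau(z_\alpha,T).
\]
Let $\eps>0$. For each small $\alpha$, taking $\Lim$ and using (\ref{eq:opt}) and (\ref{eq:lowereps}) gives
\[
  \ell_\tau(a_\alpha,z_\alpha)\le\eps\abs{z_\alpha}.
\]
Divide by $\alpha$ and let $\alpha\downarrow0$. As $\ell_\tau$ is homogeneous and continuous, (\ref{eq:w}) yields $\ell_\tau(d_u(\tau))\le\eps\abs{d_u(\tau)}$. Since $\eps$ is arbitrary, (\ref{eq:goal}) holds for all $\tau\notin N$ and $u\in U$.

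\medskip\noindent
\textbf{The remaining times.} Let $\tau\in N$ and $u\in U$, with $d_u$ continuous at $\tau$ from one side. Splitting the integral (\ref{eq:Jx}) gives $\opt{J}_x(s,T)=\opt{J}_x(s,\tau)+K^*(\tau,s)\,\opt{J}_x(\tau,T)$ for $s$ on either side of $\tau$. Therefore
\[
  \ell_s(a,z)=\ell_\tau\bigl(a+\langle\opt{J}_x(s,\tau),z\rangle,\;K(\tau,s)\,z\bigr).
\]
Put $(a,z)=d_u(s)$ and let $s\to\tau$, $s\notin N$, from the side of continuity. The left side is nonpositive, and the argument of $\ell_\tau$ tends to $d_u(\tau)$. This gives (\ref{eq:goal}) at $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:scalar}]
Without (\ref{eq:bound}), $\ell_\tau$ is still positively homogeneous, with values in $[-\infty,+\infty]$. For $n=1$ and $z\ne0$ we have $\ell_\tau(a,z)=a+\abs{z}\,\ell_\tau(0,\sign z)$, so $\ell_\tau$ is continuous on the open set $\{z\ne0\}$. For $\tau\notin N$ this set contains $d_u(\tau)$, and also $d_v(\tau)$ for all $v\in U_0$ near $u$. The argument for $\tau\notin N$ therefore applies unchanged.
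\end{proof}

\section{Proof of optimality in Example \ref{ex:parabola}}\label{ap:ex}

Every admissible trajectory satisfies $x_2=x_1^2$. Hence
\[
  J(u(\cdot),0,0,T)=\int_0^T\bigl(u(t)-x_1(t)^k\bigr)\dd t=x_1(T)-\int_0^Tx_1(t)^k\dd t,
\]
with $k=8$ in case (a) and $k=2$ in case (b). The payoff is zero if $u=0$ almost everywhere. Otherwise $x_1$ is nondecreasing and has a limit $c\in(0,+\infty]$. If $c$ is finite, then $x_1(T)\le c$ while the last integral diverges. If $c=+\infty$, then $u-x_1^k\le-1$ from some time on. Either way the payoff tends to $-\infty$, so $\opt{u}\equiv0$ is OO.\qed

\end{document}
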